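\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}
\title{A Short Proof of Full Implementation for Demand Management in Energy Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wei and Anastasopoulos designed two mechanisms, one centralized and one distributed, for a community that buys energy at time-dependent prices and pays a charge on its peak demand. Their main theorem says that the induced games have pure Nash equilibria and that every such equilibrium maximizes welfare. We give one short proof for both mechanisms. It assumes at least two users, concave utilities, a nonnegative peak price, a feasible polytope containing the origin and, in the distributed case, a connected network.

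Two sums over the users show that equilibrium price bids agree and that demand is feasible and satisfies complementary slackness. A third sum, which counts the vertices and edges of a tree, shows that the distributed demand summaries are correct. An accounting identity then gives efficiency and budget balance. Existence follows from the ordinary Lagrange multiplier rule.
\end{abstract}

\section{Introduction}

Users who share a resource rarely have a reason to disclose what it is worth to them. A planner who wants an efficient allocation can instead announce rules that turn their messages into allocations and taxes. These rules \emph{fully implement} the optimum if the resulting game has a Nash equilibrium (NE) and all of its equilibria are efficient. Throughout this paper, equilibria are in pure strategies.

Wei and Anastasopoulos~\cite{WA} proved full implementation for an energy community with linear constraints and a peak charge. In their mechanisms each user requests energy, bids prices for the constraints and the peak, and reports on the demand of others. We reprove their theorem for the same messages, allocations and taxes.

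\subsection{Contributions}

Under Assumptions~\ref{as:v} and~\ref{as:X} below, which are weaker than those of~\cite{WA}, we prove efficiency, existence, individual rationality and budget balance at equilibrium. Theorems 1--5 correspond to the theorems with the same numbers in the arXiv version of~\cite{WA}. The simplifications are as follows.

\begin{itemize}
\item \emph{Prices.} The proof in~\cite[App.~B]{WA} solves for the best response on each constraint. It treats slack, tight and violated constraints separately, and then handles the peak bids in two further cases. We replace all five cases by the two identities~\eqref{eq:sums}. They treat all bids at once, on any connected graph.

\item \emph{Summaries.} In~\cite[Lemmas~5, 6 and App.~G]{WA} the summary messages are expanded recursively along a tree, in a sketch that refers to~\cite{Sinha} for details. We observe that the summary equations are symmetric along each edge. Adding them finishes the proof without induction.

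\item \emph{Welfare.} Efficiency and budget balance both follow from identity~\eqref{eq:account}. We need neither stationarity conditions at equilibrium nor strictly concave or time-separable utilities.
\end{itemize}

The only optimization theorem we quote is the multiplier rule for linear constraints, also used in~\cite{WA}. We apply it once, for existence. The Appendix recalls its proof for differentiable functions, which covers the setting of~\cite{WA}. That paper also studies a learning algorithm, a separate matter that we do not address.

\subsection{Related Literature}

The idea of making users price takers by letting the other users set their prices goes back at least to Hurwicz~\cite{Hurwicz}. Sinha and Anastasopoulos~\cite{SA} treat linear constraints with a different tax. They build feasibility into the allocation rule, and obtain equal prices and complementary slackness from two separate deviations. Distributed mechanisms were developed in~\cite{SA2,HA}, and the tree summaries used below appear in~\cite{HA}. From~\cite{WA} we keep the separation of each payoff into independent terms, the construction of an equilibrium from multipliers, the individual rationality argument and the rebate that balances the budget.

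Our tools are also familiar. The second identity in~\eqref{eq:sums} is the quadratic form of the graph Laplacian. Summing local multiplier conditions is standard in distributed equilibrium computation; see Yi and Pavel~\cite{YP}, where auxiliary variables enforce agreement. The summary equations are an additive form of belief propagation, and counting vertices against edges is the idea behind the Bethe formula~\cite{YFW}. The efficiency argument is that of the first welfare theorem. Our contribution is to use these tools to shorten the proof for the mechanisms of~\cite{WA}.

\section{Model and Preliminaries}

\subsection{The Demand Management Problem}

There are $N\ge2$ users, forming the set $\cN$, and $T$ time slots. User $i$ consumes $x^i\in\R^T$ and has utility $v^i(x^i)$. Write $x=(x^1,\dots,x^N)$ and $\bar x=\sum_i x^i$. Given unit prices $p\in\R^T$ and a peak price $p_0\ge0$, the energy cost and the welfare are
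\[
J(x)=p\cdot\bar x+p_0\max_t\bar x_t,
\qquad W(x)=\sum_i v^i(x^i)-J(x).
\]
An allocation is \emph{optimal} if it maximizes $W$ over $\cX=\{x:Ax\le b\}$. Here $b\in\R^L$ and $Ax=\sum_iA^ix^i$.

\begin{assumption}\label{as:v}
Each $v^i$ is concave on an open convex set $D^i\subseteq\R^T$, for instance $\R^T$ itself, and $\cX\subseteq\prod_iD^i$.
\end{assumption}

\begin{assumption}\label{as:X}
The set $\cX$ is bounded and $b\ge0$.
\end{assumption}

These assumptions are in force from now on. They make $W$ continuous on the compact set $\cX\ni0$, so an optimal allocation exists. It is unique if the utilities are strictly concave, as they are in~\cite{WA}.

We handle the constraints and the peak together. Let $B^i=\bigl[\begin{smallmatrix}A^i\\ I_T\end{smallmatrix}\bigr]$, and call $Bx=\sum_iB^ix^i=(Ax,\bar x)$ the \emph{load} of $x$. The \emph{slack} of a vector $\sigma=(\alpha,\zeta)\in\R^L\times\R^T$ is
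\[
e(\sigma)=\bigl(b-\alpha,\ (\max_t\zeta_t)\one-\zeta\bigr).
\]
Thus $x\in\cX$ if and only if $e(Bx)\ge0$. Define the set of price vectors, and user $i$'s cost at prices $\rho$, by
\[
\Lambda=\{(\lambda,\mu)\in\R_+^L\times\R_+^T:\one\cdot\mu=p_0\},
\qquad \cost^i(\rho,x^i)=p\cdot x^i+\rho\cdot B^ix^i.
\]
For $\rho=(\lambda,\mu)\in\Lambda$ we have $\rho\cdot e(Bx)=\lambda\cdot b+p_0\max_t\bar x_t-\rho\cdot Bx$. This gives the accounting identity
\begin{equation}\label{eq:account}
\sum_i\cost^i(\rho,x^i)=J(x)+\lambda\cdot b-\rho\cdot e(Bx)
\qquad\text{for all }x.
\end{equation}

The multiplier rule will be used in the following form~\cite[Thm.~28.1 and Cor.~28.2.2]{Rock}.

\begin{fact}\label{fact}
Let $f$ be concave on an open convex set $D\subseteq\R^k$, and let $\xi^*$ maximize $f$ over $\{\xi\in D:G\xi\le c\}$. Then there is $\rho\ge0$ such that $\rho\cdot(c-G\xi^*)=0$ and $\xi^*$ maximizes $f(\xi)+\rho\cdot(c-G\xi)$ over all of $D$.
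\end{fact}

\subsection{The Common Form of the Two Mechanisms}

A \emph{bid} is a vector $r=(q,s)\in\R_+^L\times\R_+^T$. The radial pricing rule of~\cite{WA} converts a bid $r$ and a load $\sigma=(\alpha,\zeta)$ into prices $R(r,\sigma)=(q,\mu)\in\Lambda$. If $s\ne0$, then $\mu=p_0s/(\one\cdot s)$. If $s=0$, then $\mu$ splits $p_0$ equally among the slots where $\zeta$ is largest. We need two properties:
\begin{align}
r\in\Lambda&\ \Longrightarrow\ R(r,\sigma)=r,\label{eq:R1}\\
e(\sigma)\ge0,\ \ r\cdot e(\sigma)=0&\ \Longrightarrow\ R(r,\sigma)\cdot e(\sigma)=0.\label{eq:R2}
\end{align}
The first is immediate. In the second, $q\cdot(b-\alpha)=0$ and $s$ vanishes outside the slots where $\zeta$ is largest, so $\mu$ vanishes there too.

Fix a connected undirected graph $(\cN,\cE)$, in which user $i$ has neighbor set $\cN(i)$ and degree $d_i$. Her message $m^i=(y^i,r^i,h^i)$ consists of a demand $y^i\in D^i$, a bid $r^i=(q^i,s^i)$, and an unrestricted real vector $h^i$ of \emph{proxies}. The mechanism specifies a proxy target $H^i$ and a load estimate $\sigma^i\in\R^{L+T}$. Both are functions of the demands and proxies of the users \emph{other than} $i$. Put
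\[
r^{-i}=(q^{-i},s^{-i})=\frac1{d_i}\sum_{j\in\cN(i)}r^j,
\qquad \rho^i=R(r^{-i},\sigma^i).
\]
User $i$ receives $y^i$ and pays
\begin{equation}\label{eq:tax}
\hat t^i(m)=\cost^i(\rho^i,y^i)
+\Bigl[\|r^i-r^{-i}\|^2+r^i\cdot e(\sigma^i)\Bigr]
+\|h^i-H^i\|^2,
\end{equation}
where the norm is Euclidean. Her payoff is $u^i(m)=v^i(y^i)-\hat t^i(m)$. A profile $m$ is a NE if each $m^i$ maximizes $u^i$ with the other messages held fixed.

We call this a \emph{bidding mechanism} if the proxies satisfy the following condition.
\begin{quote}
(P) For every demand profile $y$, the equations $h^i=H^i$ $(i\in\cN)$ have a solution, and every solution gives $\sigma^i=By$ for all $i$.
\end{quote}

\section{The Centralized Mechanism}

The centralized mechanism of~\cite[Sec.~III]{WA} is~\eqref{eq:tax} on the complete graph, with indices taken modulo $N$ and
\[
h^i=\beta^i\in\R^T,\qquad H^i=y^{i+1},\qquad
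\sigma^i=B^i\beta^{i-1}+\sum_{j\ne i}B^jy^j.
\]
The three terms of~\eqref{eq:tax} are, in the notation of~\cite{WA}, the term ``cost'', the sum of the terms ``con'', and the sum of the terms ``pr$\beta$''. Condition (P) is clear, since its equations say $\beta^{i-1}=y^i$.

We prove the results of this section for every bidding mechanism, so that they also apply in Section~\ref{sec:dist}. The first lemma is the main step.

\begin{lemma}\label{lem:bids}
Let $r^1,\dots,r^N$ be bids, let $e\in\R^{L+T}$, and put $g^i=2(r^i-r^{-i})+e$. Then $g^i\ge0$ and $r^i\cdot g^i=0$ for all $i$ if and only if all bids equal one vector $r$, with $e\ge0$ and $r\cdot e=0$.
\end{lemma}

\begin{IEEEproof}
Since $d_i(r^i-r^{-i})=\sum_{j\in\cN(i)}(r^i-r^j)$, grouping terms by edges gives
\begin{equation}\label{eq:sums}
\sum_id_ig^i=\Bigl(\sum_id_i\Bigr)e,
\qquad
\sum_id_i\,r^i\cdot g^i=2\sum_{\{i,j\}\in\cE}\|r^i-r^j\|^2+\sum_id_i\,r^i\cdot e.
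\end{equation}
Suppose $g^i\ge0$ and $r^i\cdot g^i=0$ for all $i$. The first identity gives $e\ge0$. The second then writes $0$ as a sum of nonnegative terms, so each term vanishes. As the graph is connected, the bids equal one vector $r$, and $r\cdot e=0$. Conversely, equal bids give $g^i=e$.
\end{IEEEproof}

\begin{lemma}\label{lem:NE}
In a bidding mechanism, $m$ is a NE if and only if
\begin{enumerate}
\item[(a)] $h^i=H^i$ for all $i$;
\item[(b)] all bids equal one vector $r$, with $e(By)\ge0$ and $r\cdot e(By)=0$;
\item[(c)] each $y^i$ maximizes $v^i-\cost^i(\rho,\cdot)$ over $D^i$, where $\rho=R(r,By)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
User $i$ has no influence on $H^i$, $\sigma^i$, $r^{-i}$ or $\rho^i$. She therefore optimizes $h^i$, $r^i$ and $y^i$ separately. The proxies are optimal exactly when (a) holds, and then $\sigma^i=By$ by (P). The bracket in~\eqref{eq:tax} is convex in $r^i$, with gradient $g^i=2(r^i-r^{-i})+e(By)$. It is minimal over the nonnegative orthant exactly when $g^i\ge0$ and $r^i\cdot g^i=0$. By Lemma~\ref{lem:bids}, this holds for all $i$ exactly when (b) does. Given (a) and (b), we have $\rho^i=\rho$, so optimality of the demands is (c).
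\end{IEEEproof}

By (b) and~\eqref{eq:R2}, every NE satisfies
\begin{equation}\label{eq:atNE}
y\in\cX,\qquad \rho\cdot e(By)=0,\qquad \hat t^i(m)=\cost^i(\rho,y^i),
\end{equation}
where the last equality also uses (a) and (P). The next two theorems together are full implementation.

\begin{theorem}[Efficiency]\label{thm:eff}
At every NE of a bidding mechanism, the allocation is optimal.
\end{theorem}

\begin{IEEEproof}
Let $x\in\cX$. By (c), $v^i(y^i)-\cost^i(\rho,y^i)\ge v^i(x^i)-\cost^i(\rho,x^i)$. Summing over $i$ and using~\eqref{eq:account} gives
\[
W(y)+\rho\cdot e(By)\ \ge\ W(x)+\rho\cdot e(Bx)\ \ge\ W(x).
\]
By~\eqref{eq:atNE}, $y$ is feasible and the left side is $W(y)$.
\end{IEEEproof}

\begin{theorem}[Existence]\label{thm:ex}
Every optimal allocation $x^*$ is the allocation at some NE of a given bidding mechanism. In particular, a NE exists.
\end{theorem}

\begin{IEEEproof}
Let $f(x,w)=\sum_iv^i(x^i)-p\cdot\bar x-p_0w$ and $w^*=\max_t\bar x^*_t$. Under the constraints $Ax\le b$ and $\bar x\le w\one$, we have $f(x,w)\le W(x)\le W(x^*)=f(x^*,w^*)$. So $(x^*,w^*)$ is a constrained maximizer of $f$, and its slack is $e(Bx^*)$. Fact~\ref{fact} gives $\rho=(\lambda,\mu)\ge0$ with $\rho\cdot e(Bx^*)=0$ such that $(x^*,w^*)$ maximizes
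\[
\sum_i\bigl[v^i(x^i)-\cost^i(\rho,x^i)\bigr]+\lambda\cdot b+(\one\cdot\mu-p_0)\,w
\]
over $\prod_iD^i\times\R$. The coefficient of $w$ must vanish, so $\rho\in\Lambda$, and each $x^{*i}$ maximizes its own bracket. Let every user demand $x^{*i}$ and bid $\rho$, and choose the proxies by (P). Since $R(\rho,Bx^*)=\rho$ by~\eqref{eq:R1}, conditions (a)--(c) hold.
\end{IEEEproof}

As in~\cite{WA}, a user who stays out receives nothing and pays nothing.

\begin{theorem}[Individual Rationality]\label{thm:ir}
At every NE $m$ of a bidding mechanism, $u^i(m)\ge v^i(0)$ for all $i$.
\end{theorem}

\begin{IEEEproof}
By~\eqref{eq:atNE}, $u^i(m)=v^i(y^i)-\cost^i(\rho,y^i)$. Compare $y^i$ with $0\in D^i$ in (c).
\end{IEEEproof}

\begin{theorem}[Budget Balance]\label{thm:bb}
At every NE $m$ of a bidding mechanism, $\sum_i\hat t^i(m)\ge J(y)$. The taxes $\tilde t^i=\hat t^i-q^{-i}\cdot b/N$ give the same equilibria, remain individually rational, and sum to exactly $J(y)$ at every NE.
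\end{theorem}

\begin{IEEEproof}
Write the common bid as $r=(q,s)$. By~\eqref{eq:account} and~\eqref{eq:atNE}, the taxes sum to $J(y)+q\cdot b$, and $q\cdot b\ge0$. User $i$'s rebate is nonnegative and independent of her message. At a NE the rebates sum to $q\cdot b$.
\end{IEEEproof}

\section{The Distributed Mechanism}\label{sec:dist}

\subsection{Messages and Taxes}

Suppose the users communicate over a connected network. Following~\cite[Sec.~IV]{WA}, take $(\cN,\cE)$ to be a spanning tree of that network, and give each user $i$ a helper $\phi(i)\in\cN(i)$. The proxies of user $i$ are of two kinds:
\begin{itemize}
\item for each $j$ with $\phi(j)=i$, a vector $\beta^{i,j}\in\R^T$ with target $y^j$;
\item for each $j\in\cN(i)$, a \emph{summary} $n^{i,j}\in\R^{L+T}$ with target
\[
f^{i,j}=B^jy^j+\sum_{k\in\cN(j)\setminus\{i\}}n^{j,k}.
\]
\end{itemize}
The vector $n^{i,j}$ stacks the messages called $n^{i,j,l}$ and $\nu_t^{i,j}$ in~\cite{WA}. The tax is~\eqref{eq:tax}, with
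\[
\sigma^i=B^i\beta^{\phi(i),i}+\sum_{j\in\cN(i)}f^{i,j}.
\]
User $i$'s targets and load estimate depend only on the demands and proxies of her neighbors. In particular, her tax can be computed locally.

\subsection{Properties}

\begin{lemma}\label{lem:tree}
The distributed mechanism satisfies (P).
\end{lemma}

\begin{IEEEproof}
Put $S^i=B^iy^i+\sum_{j\in\cN(i)}n^{i,j}$, so that $f^{i,j}=S^j-n^{j,i}$. The proxy equations become $\beta^{\phi(i),i}=y^i$ and
\begin{equation}\label{eq:edge}
n^{i,j}+n^{j,i}=S^j\qquad\text{for all }i\text{ and all }j\in\cN(i).
\end{equation}
At any solution, $\sigma^i=S^i$. The left side of~\eqref{eq:edge} is symmetric in $i$ and $j$, so by connectedness all $S^i$ equal one vector $S$. A tree has $N-1$ edges, hence
\[
NS=\sum_iS^i=By+\sum_{\{i,j\}\in\cE}(n^{i,j}+n^{j,i})=By+(N-1)S.
\]
Thus $\sigma^i=S=By$.

To obtain a solution, let $n^{i,j}$ be the sum of $B^ky^k$ over the users $k$ on $j$'s side of the edge $\{i,j\}$. Each side of~\eqref{eq:edge} then counts every user exactly once.
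\end{IEEEproof}

\begin{theorem}
The distributed mechanism has a NE, and every NE yields an optimal allocation. The conclusions of Theorems~\ref{thm:ir} and~\ref{thm:bb} also hold for it.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:tree} it is a bidding mechanism, so Theorems~\ref{thm:eff}--\ref{thm:bb} apply.
\end{IEEEproof}

\section{An Example}

Take $N=3$, $T=2$, $p=(1,1)$, $p_0=1$ and
\[
v^i(x^i)=(i+2)x^i_1+(i+4)x^i_2-\tfrac12\|x^i\|^2.
\]
Demands must be nonnegative, and total consumption is capped at $15$. Let everyone bid $1$ on the cap, $0$ on the sign constraints and $s=(0,1)$ on the peak. The resulting unit prices are $(2,3)$, so user $i$ demands $y^i=(i,i+1)$. Then $\bar y=(6,9)$, the cap is tight, and the peak is in the second slot. With proxies at their targets, Lemma~\ref{lem:NE} shows that this is a NE of either mechanism. The taxes are $8$, $13$ and $18$, while $J(y)=24$. A rebate of $5$ to each user balances the budget.

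On the path $1$--$2$--$3$, the coordinates of the summaries for the cap and the two slots are
\[
n^{2,1}=(3,1,2),\quad n^{1,2}=(12,5,7),\quad n^{2,3}=(7,3,4),\quad n^{3,2}=(8,3,5).
\]
On each edge the two summaries add up to the total load $(15,6,9)$, as in~\eqref{eq:edge}.

\section{Conclusions}

Full implementation by the mechanisms of Wei and Anastasopoulos rests on two elementary facts about graphs. Lemma~\ref{lem:bids} turns individually optimal bids into common prices with feasibility and complementary slackness. Lemma~\ref{lem:tree} turns locally consistent summaries into the true total load. The users then act as price takers, and the usual welfare arguments apply. Any other proxy scheme satisfying (P), on any connected graph, has the same guarantees under the same assumptions.

\appendix[Proof of Fact~\ref{fact} for Differentiable $f$]

We recall the classical argument. Let $K$ be the cone generated by the rows of $G$ whose constraints are tight at $\xi^*$. Every point of $K$ is a nonnegative combination of linearly independent generators, so $K$ is a finite union of closed cones and is closed.

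Let $\gamma$ be the point of $K$ nearest to $\nabla f(\xi^*)$, and put $\delta=\nabla f(\xi^*)-\gamma$. Then $\delta\cdot\gamma=0$, and $\delta\cdot\kappa\le0$ for all $\kappa\in K$. Hence $\xi^*+\varepsilon\delta$ is feasible for small $\varepsilon>0$, and optimality gives $0\ge\nabla f(\xi^*)\cdot\delta=\|\delta\|^2$. So $\nabla f(\xi^*)=G^{\mathsf T}\rho$ for some $\rho\ge0$ supported on the tight constraints. The concave function $f(\xi)+\rho\cdot(c-G\xi)$ has zero gradient at $\xi^*$, and is therefore maximal there.\hfill$\blacksquare$

\begin{thebibliography}{9}
\bibitem{WA} X.~Wei and A.~Anastasopoulos, ``Mechanism design for demand management in energy communities,'' arXiv:2012.00952, 2020.
\bibitem{Sinha} A.~Sinha, Ph.D. dissertation, University of Michigan, 2017, Ch.~4, Sec.~7.1, as cited in~\cite{WA}.
\bibitem{Hurwicz} L.~Hurwicz, ``Outcome functions yielding Walrasian and Lindahl allocations at Nash equilibrium points,'' \emph{Review of Economic Studies}, vol.~46, pp.~217--225, 1979.
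\bibitem{SA} A.~Sinha and A.~Anastasopoulos, ``A general mechanism design methodology for social utility maximization with linear constraints,'' arXiv:1503.02240, 2015.
\bibitem{SA2} A.~Sinha and A.~Anastasopoulos, ``Distributed mechanism design with learning guarantees,'' arXiv:1703.05641, 2017.
\bibitem{HA} N.~Heydaribeni and A.~Anastasopoulos, ``Distributed mechanism design for network resource allocation problems,'' arXiv:1904.01222, 2019.
\bibitem{YP} P.~Yi and L.~Pavel, ``A distributed primal-dual algorithm for computation of generalized Nash equilibria with shared affine coupling constraints via operator splitting methods,'' arXiv:1703.05388, 2017.
\bibitem{YFW} J.~S. Yedidia, W.~T. Freeman, and Y.~Weiss, ``Constructing free-energy approximations and generalized belief propagation algorithms,'' \emph{IEEE Transactions on Information Theory}, vol.~51, pp.~2282--2312, 2005.
\bibitem{Rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
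\end{thebibliography}
\end{document}
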